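\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}

\title{On Finding Small Coresets for Regularized Loss Minimization\\ Whenever They Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For logistic regression and support vector machines on $n$ points in $\Re^d$ with regularization parameter $n^\kappa$, uniform sampling yields a coreset of size $\tilde O(dn^{1-\kappa})$, and the exponent $1-\kappa$ is optimal in the worst case. A particular data set, however, may have a coreset of some much smaller size $s$. Our main result is that in every fixed dimension the mere existence of such a coreset is enough to find one. With no other assumption on the data, and with an arbitrarily small constant loss in accuracy, we compute a coreset of size $O(sd\log(sd\log n))$ using $\poly(d,\log n)$ passes, $(sd\log n)^{O(d)}$ memory, and $n(sd\log n)^{O(d)}$ time. On an acyclic join we compute a coreset in time $(sd\log n)^{O(d)}$ times a fixed polynomial in the size of the tables.

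We then show that the better of this method and uniform sampling is essentially optimal. In the streaming, distributed and relational models the cost of finding a coreset is $\min\{s^{\Theta(d)},n^{1-\kappa}\}$, up to polylogarithmic factors and a loss in the exponent of $n$ that vanishes as $d$ grows. The first two lower bounds are unconditional, and the third assumes the Strong Exponential Time Hypothesis. In unbounded dimension it is NP-hard to improve polynomially on the approximation ratio of uniform sampling.
\end{abstract}

\section{Introduction}

An instance of regularized loss minimization (RLM) consists of points $x_1,\dots,x_n\in\Re^d$ with labels $y_1,\dots,y_n\in\{-1,1\}$. Its objective is
\begin{align}
\label{eq:objective}
F(\beta)=\sum_{i=1}^n \ell(-y_i\beta\cdot x_i)+\lambda\, r(R\beta),
\end{align}
where $R=\max_i\norm{x_i}_2$ and $\lambda=n^\kappa$ for a constant $0<\kappa<1$. Throughout, $\ell$ is either the logistic loss $\ln(1+e^z)$ or the support vector machine (SVM) loss $\max(0,1+z)$, and $r$ is one of $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_2^2$. All our results hold for all six combinations. An $\eps$-coreset is a weighted subset of the data whose objective is within a factor $1\pm\eps$ of $F(\beta)$ for every $\beta$.

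Curtin, Im, Moseley, Pruhs and Samadian~\cite{CIMPS} asked when RLM instances have small coresets, and when these can be computed under the following restrictions on access to the data.
\begin{description}
\item[Streaming Model:] The points are read in sequential passes. We take the cost to be the number of passes times the memory.
\item[Distributed Model:] The points are divided among machines, as in massively parallel computation. The cost is the communication.
\item[Relational Model:] The points are the rows of an acyclic join of tables of total size $N$, restricted to designated feature and label attributes. The cost is the running time. Here $n$ may be exponential in $N$.
\end{description}
They showed that $\tilde O(dn^{1-\kappa}/\eps^2)$ uniformly sampled points form an $\eps$-coreset, and such a sample is easy to draw in each model. Later work showed that the exponent $1-\kappa$ cannot be lowered on the worst instances~\cite{MMR}.

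This leaves the question open for all other instances. Let $\OPT_\eps$ be the size of the smallest $\eps$-coreset of the instance at hand. If $\OPT_\eps$ is far below $n^{1-\kappa}$, can we find a coreset of about that size? Can we even find some coreset more cheaply than by uniform sampling? The two standard tools do not answer this. Sensitivity sampling has a guarantee proportional to the total sensitivity, which we will see can be as large as $\OPT_\eps^{\Omega(d)}$. Merge-and-reduce needs small coresets for parts of the data, and a small coreset for the whole does not provide them.

\medskip
\noindent\textbf{Our Results:}
Let $s=\OPT_\eps$ for some $\eps\le 1/2$, let $\eta>0$, and put $W=sd\log n/\eta$. Our main result, proved in Section~\ref{sec:ub}, is an algorithm that finds an $(\eps+\eta)$-coreset of size
\[
O\!\left(s\cdot\frac{d\log W}{\eta^2}\right).
\]
It is not told $s$, and it makes no assumption about the data. It uses $\poly(d,\log n,1/\eta)$ passes or rounds, $W^{O(d)}$ memory or communication per machine, and $nW^{O(d)}$ time. So for fixed $d$ and $\eta$ its output is within a logarithmic factor of $\OPT_\eps$ on every instance. In the relational model we find an $\eta$-coreset of size $W^{O(d)}$ in time $\poly(N)W^{O(d)}$.

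The remaining sections show that the exponent $O(d)$ is necessary, and that it remains necessary until the cost reaches that of uniform sampling. Section~\ref{sec:instance} builds one family of instances, from which Sections~\ref{sec:lbaccess} and~\ref{sec:lbtime} derive three lower bounds. Each holds even if the algorithm only has to approximate $F$ within an arbitrarily large constant factor.
\begin{itemize}
\item Under the promise $\OPT_\eps\le s$, the streaming cost, and the distributed cost with a constant number of machines, are $\Omega(\min\{s^{(d-2)/4},\,n^{1-\kappa-18/d}\})$.
\item In the relational model, time $s^{\Omega(d)}$ is necessary under the Exponential Time Hypothesis (ETH). Under the Strong ETH (SETH), for every $\gamma>0$ there is a constant dimension in which time $n^{1-\kappa-\gamma}$ is necessary even when $N,s\le n^\gamma$.
\item It is NP-hard to distinguish instances with a coreset of size $n^\gamma$ from instances that need $n^{1-\kappa-\gamma}$ points. Under ETH this takes time $n^{d^{1-o(1)}}$.
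\end{itemize}
We do not determine the constant in the exponent $\Theta(d)$, and our relational algorithm does not guarantee an output of near-optimal size.

The idea behind the upper bound is that a small coreset, even an unknown one, limits the geometry of $F$. We attach to each hypothesis a norm that measures how far one can move before $F$ doubles. An $s$-point coreset forces every well-separated set in these norms to have at most $W^{O(d)}$ elements. The norms depend only on $F$, so we can compute a net from approximate values of $F$, without finding the coreset first. By convexity, any reweighting of the data that is accurate on the net is accurate everywhere. What remains is a finite packing and covering problem.

\medskip
\noindent\textbf{Related Work on Coresets:}
The closest work is~\cite{CIMPS}, together with its sharpenings. Mai, Musco and Rao~\cite{MMR} raised its worst-case lower bound to $n^{1-\kappa}/\mathrm{polylog}\,n$ by a one-way communication argument, without any promise that a small coreset exists. Alishahi and Phillips~\cite{AP} gave sample sizes independent of $d$, and Alishahi, Munteanu, Omlor and Phillips~\cite{AMOP} obtained the optimal such sizes, which are nearly linear or quadratic in $n/\lambda$. Other bounds depend on a parameter of the data, such as the complexity measure $\mu$~\cite{MSSW,MMR} or the total sensitivity~\cite{FL,TBFR}. Relational coresets with an additive error term are studied in~\cite{CYHD}. We know of no earlier guarantee for logistic regression or SVM in terms of $\OPT_\eps$ itself. Guarantees relative to the optimum are known for other problems, including polytope approximation~\cite{Clarkson}, streaming convex hulls~\cite{BBKLY} and sparse solutions of nonnegative linear systems~\cite{BSZ}. For $k$-means, it is hard to verify a given coreset~\cite{SS}.

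We borrow several techniques. Our local norms are a functional version of Macbeath regions, which are used to build nets in~\cite{AM}. We approximate them by the determinant-doubling method for barycentric spanners~\cite{AK}. Gradually removing an added term is a familiar device in sparsification, see~\cite{JLLS}. The packing and covering algorithm is Young's~\cite{Young}. Our lower bound instance starts from the points in convex position used in~\cite{MSSW,CIMPS}, and gives each variable its own plane, as in~\cite{GKR}.

\section{Preliminaries}

Outside the lower bound constructions we rescale $\beta$ and put $a_i=-y_ix_i/R$, so that $\norm{a_i}_2\le1$. Following~\cite{CIMPS}, each point carries its share of the regularizer:
\[
f_i(\beta)=\ell(a_i\cdot\beta)+\lambda r(\beta)/n,\qquad F=\sum_i f_i .
\]
For weights $u\in\Re_{\ge0}^n$ let $F_u=\sum_iu_if_i$ and $\varphi_u=F_u/F$. The \emph{size} of $u$ is its number of nonzero entries. We call $u$ an \emph{$\eps$-coreset} if $|\varphi_u-1|\le\eps$ everywhere, and a \emph{$\Delta$-approximation} if $1/\Delta\le\varphi_u\le\Delta$ everywhere. Note that $\varphi_u(0)=\sum_iu_i/n$ and $\sup\varphi_u\le\max_iu_i<\infty$. The \emph{total sensitivity} is $S=\sum_i\sup_\beta f_i(\beta)/F(\beta)$. We assume $n\ge2$, and $\log$ has base 2.

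Both losses are convex, nondecreasing and 1-Lipschitz, and satisfy
\begin{align}
\label{eq:loss}
\max(0,z)\le\ell(z)\le\min\{e^z,\ 1+\max(0,z)\}.
\end{align}
Every $f_i$ is convex and positive. Moreover $F\ge1/4$ everywhere: if $\norm{\beta}_2\le1/2$ then each loss is at least $\ell(-1/2)\ge1/4$, and otherwise $\lambda r(\beta)\ge1/4$.

A finite set $Q\subset\Re^d$ is an \emph{$\eta$-test set} if for every $\beta\in\Re^d$ there is a $q\in Q$ such that
\begin{align}
\label{eq:test}
|\varphi_u(\beta)-\varphi_u(q)|\le\eta\sup\varphi_u\qquad\text{for all }u\in\Re_{\ge0}^n .
\end{align}

\begin{observation}
\label{obs:test}
Let $Q$ be an $\eta$-test set with $\eta\le1/2$. If $|\varphi_u-1|\le\eps'\le1$ on $Q$, then $u$ is an $(\eps'+4\eta)$-coreset.
\end{observation}
\begin{proof}
By \eqref{eq:test}, $\sup\varphi_u\le2+\frac12\sup\varphi_u$, so $\sup\varphi_u\le4$. Now apply \eqref{eq:test} again.
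\end{proof}

A \emph{scan} applies one computation, possibly randomized, to each data point. It returns either the sum of the resulting vectors or the points that the computation selects. A scan is one pass over a stream, or one broadcast and aggregation in the distributed model. We assume that $n$ and $R$ are known, since they are easily computed in all three models~\cite{CIMPS}. Upper bounds count real numbers and operations on them, including $\exp$ and $\ln$. Lower bounds count bits, and use only rational coordinates with $O(\log n)$ bits.

\section{Upper Bound}
\label{sec:ub}

\begin{theorem}
\label{thm:ub}
Let $\eps\in[0,1/2]$ and $\eta\in(0,1/2]$, and put $s=\OPT_\eps$ and $W=sd\log n/\eta$. There are algorithms that are not given $s$ and that do the following with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Find an $(\eps+\eta)$-coreset of size $O(sd\eta^{-2}\log W)$ using $\poly(d,\log n,1/\eta)$ scans, $W^{O(d)}$ memory and $nW^{O(d)}$ time.
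\item[(b)] In the relational model, find an $\eta$-coreset of size $W^{O(d)}$ in time $\poly(N)W^{O(d)}$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

The proof uses only that $1\le\lambda\le n$. Both parts rest on the following lemma.

\begin{lemma}
\label{lem:testset}
Let $s$, $\eta$ and $W$ be as in Theorem~\ref{thm:ub}. Given an oracle for a function $\hat F$ with $F\le\hat F\le2F$, one can deterministically compute an $\eta$-test set of size $W^{O(d)}$ without knowing $s$. This takes $W^{O(d)}$ time and $O(d\log^2(nd/\eta))$ batches of oracle calls, all at points of norm $(nd/\eta)^{O(1)}$.
\end{lemma}

\subsection{Computing a Test Set}

Let $E=F+t$ for a constant $t\ge0$. The \emph{local norm} $\norm{\cdot}_\beta$ of $E$ at $\beta$ is the norm whose unit ball is
\[
\{v:\ E(\beta+v)\le2E(\beta)\ \text{ and }\ E(\beta-v)\le2E(\beta)\}.
\]
This set is symmetric, convex and compact, and contains a neighborhood of the origin.

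\begin{observation}
\label{obs:local}
\leavevmode
\begin{enumerate}
\item If $\norm{v}_\beta\le1$, then $|E(\beta+v)-E(\beta)|\le\norm{v}_\beta E(\beta)$. If also $G$ is convex and $0\le G\le\mu E$, then $|G(\beta+v)-G(\beta)|\le2\mu\norm{v}_\beta E(\beta)$.
\item If $E(\beta\pm v)\le cE(\beta)$ for both signs, where $c\ge2$, then $\norm{v}_\beta\le c-1$.
\item If $\norm{q-\beta}_\beta\le1/4$, then $\norm{\cdot}_q\le4\norm{\cdot}_\beta$.
\end{enumerate}
\end{observation}
\begin{proof}
For 1, let $\xi=\norm{v}_\beta>0$. Convexity gives $G(\beta\pm v)-G(\beta)\le\xi\,(G(\beta\pm v/\xi)-G(\beta))$. This is at most $2\mu\xi E(\beta)$, and at most $\xi E(\beta)$ when $G=E$. The bounds from below follow from $G(\beta+v)+G(\beta-v)\ge2G(\beta)$. For 2, convexity gives $E(\beta\pm v/(c-1))\le2E(\beta)$. For 3, if $\norm{v}_\beta\le1/4$ then part 1 gives $E(q\pm v)\le\frac32E(\beta)\le2E(q)$.
\end{proof}

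The next lemma is the only step in the construction of the test set that uses the unknown coreset. The algorithm never computes its cells.

\begin{lemma}
\label{lem:cells}
Suppose there is a $\frac12$-coreset of size $s$. For all $Y\ge2$ and $\xi\in(0,1/2]$, the box $[-Y,Y]^d$ can be covered by $(sd\log(nY)/\xi)^{O(d)}$ cells such that $\norm{p'-p}_p\le\xi$ for all $p,p'$ in the same cell and all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\tau=1/(100nd)$. For $\psi$ equal to either loss or to the absolute value, we define a width $\omega(z)$ such that
\begin{align}
\label{eq:width}
\psi(z+z')\le3\psi(z)+\tau\qquad\text{whenever }|z'|\le\omega(z).
\end{align}
For the absolute value take $\omega(z)=\max(|z|,\tau)$, and for SVM take $\omega(z)=\max(|1+z|,\tau)$. In these cases \eqref{eq:width} is immediate. For the logistic loss take $\omega(z)=1$ if $|z|\le2\ln(1/\tau)$, and $\omega(z)=|z|/2$ otherwise. In the middle range $\ell(z+1)\le e\ell(z)$ because $\ell'\le\ell$. To its right $\ell(3z/2)\le\ell(z)+z/2\le\frac32\ell(z)$. To its left $\ell(z/2)\le e^{z/2}\le\tau$.

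Split $[-dY,dY]$ into closed intervals $I$ of length at most $\frac{\xi}{55}\inf_I\omega$. We use equal lengths where $\omega$ is constant and geometrically growing lengths elsewhere, so $O(\xi^{-1}\log(dY/\tau))$ intervals suffice in each case.

Let $u$ be the coreset. For each $i$ in its support, take the hyperplanes on which $a_i\cdot\beta$ is an endpoint of an interval for $\ell$. For each coordinate $j$, take the hyperplanes on which $\beta_j$ is an endpoint of an interval for the absolute value. An arrangement of $H$ hyperplanes has at most $(H+1)^d$ full-dimensional regions. Our cells are their closures, intersected with the box.

Let $p,p'$ lie in one cell and put $v=55(p'-p)/\xi$. By \eqref{eq:width}, $\ell(a_i\cdot(p\pm v))\le3\ell(a_i\cdot p)+\tau$ on the support of $u$. Also $|p_j\pm v_j|\le3|p_j|+\tau$ for all $j$, so $r(p\pm v)\le18r(p)+2d\tau$ for each of the three regularizers. Since $\sum_iu_i\le2n$ and $\lambda\le n$,
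\[
F(p\pm v)\le2F_u(p\pm v)\le36F_u(p)+12nd\tau\le54F(p)+\tfrac12\le56F(p).
\]
Hence $E(p\pm v)\le56E(p)$, and $\norm{v}_p\le55$ by Observation~\ref{obs:local}.
\end{proof}

A \emph{frame} at $p$ is a $d\times d$ matrix $M_p$ such that
\begin{align}
\label{eq:frame}
\tfrac14\norm{c}_\infty\le\norm{M_pc}_p\le7d\norm{c}_\infty\qquad\text{for all }c\in\Re^d .
\end{align}

\begin{lemma}
\label{lem:frame}
If $Y\ge2$ and $\norm{p}_2,t\le Y$, then a frame at $p$ can be computed with $O(d\log(ndY))$ batches of $O(d)^d$ oracle calls each, all at points of norm $(ndY)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\hat E=\hat F+t$. Say that $v$ is \emph{accepted} if $\hat E(p\pm v)\le4\hat E(p)$ for both signs. Every $v$ with $\norm{v}_p\le1$ is accepted. Every accepted $v$ has $E(p\pm v)\le8E(p)$, so $\norm{v}_p\le7$. It also has $\norm{v}_2\le(ndY)^{O(1)}$, because $r\le E$.

Start with $M$ equal to $(ndY)^{-c_0}$ times the identity. For a large absolute constant $c_0$ its columns are accepted, since $E\ge1/4$ and $E$ is $(ndY)^{O(1)}$-Lipschitz within distance 1 of $p$. In one batch, test $Mc$ for all $c\in\frac1{14d}\mathbb Z^d$ with $\norm{c}_\infty=2$. If some $Mc$ is accepted, substitute it for a column $j$ with $|c_j|=2$, and repeat. Each substitution doubles $|\det M|$, so there are $O(d\log(ndY))$ of them.

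At the end all columns are accepted, which gives the upper bound in \eqref{eq:frame}. Any $c$ with $\norm{c}_\infty=2$ is within $1/(14d)$, in each coordinate, of a tested vector $c'$ for which $Mc'$ was rejected. So $\norm{Mc}_p\ge\norm{Mc'}_p-\frac12>\frac12$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:testset}]
Let $\zeta=\eta/48$ and $T=6n/\eta$, and let $\Omega$ be the Euclidean ball of radius $T$ about the origin. Using $F(\beta)\le n(1+\norm{\beta}_2+r(\beta))$, choose an upper bound $U=(nd/\eta)^{O(1)}$ for $F$ on the ball of radius $2T/\zeta$. Let $J=\lceil\log(4U)\rceil+1$. Define $E_j=F+2^{-j}U$ for $0\le j<J$, and $E_J=F$. Then $E_j\le E_{j-1}\le2E_j$. By Observation~\ref{obs:local}, the local norms of $E_j$ are therefore at most 3 times those of $E_{j-1}$.

We construct sets $Q_j$ of points of norm at most $8U$ that satisfy
\begin{align}
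\label{eq:net}
\text{for every }\beta\in\Omega\text{ there is a }q\in Q_j\text{ with }\norm{q-\beta}_\beta\le\zeta\text{ in the local norm of }E_j.
\end{align}
The set $Q_0=\{0\}$ qualifies, since $E_0(\beta\pm\beta/\zeta)\le2U\le2E_0(\beta)$. Given $Q_{j-1}$ we take the following three steps, in which all local norms and frames refer to $E=E_j$. Let $\delta=\zeta/(56d)$.
\begin{description}
\item[Refine:] For each $q\in Q_{j-1}$ compute a frame $M_q$, and form the candidates $q+M_qc$, where $c$ ranges over a grid of mesh $\delta$ in $[-1,1]^d$.
\item[Filter:] Discard the candidates $p$ with $\hat E(p)>8U$, and compute a frame at each of the others. These have $r(p)\le8U$, and hence $\norm{p}_2\le8U$.
\item[Prune:] Go through the remaining candidates $p$ in any order. Add $p$ to $Q_j$ unless some $p'$ already in $Q_j$ has $\norm{M_p^{-1}(p'-p)}_\infty\le\delta$.
\end{description}

We first check \eqref{eq:net}. Given $\beta\in\Omega$, some $q\in Q_{j-1}$ has $\norm{q-\beta}_\beta\le3\zeta$. By Observation~\ref{obs:local}, $\norm{\beta-q}_q\le12\zeta\le1/4$, and therefore $\norm{\cdot}_\beta\le4\norm{\cdot}_q$. By \eqref{eq:frame}, $\beta=q+M_qc$ with $\norm{c}_\infty\le1$. Rounding $c$ gives a candidate $p$ with $\norm{p-\beta}_\beta\le4\cdot7d\delta=\zeta/2$. It survives the filter, because $\hat E(p)\le4E(\beta)\le8U$. If $p$ is added to $Q_j$ we are done. Otherwise some $p'\in Q_j$ has $\norm{p'-p}_p\le7d\delta=\zeta/8$. Since $\norm{\beta-p}_p\le2\zeta\le1/4$, we have $\norm{\cdot}_\beta\le4\norm{\cdot}_p$. Thus $\norm{p'-\beta}_\beta\le\zeta/2+\zeta/2$.

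We next bound the cost. If $p$ is added after $p'$, then $\norm{p'-p}_p>\delta/4$. Apply Lemma~\ref{lem:cells} with $Y=8U$ and $\xi=\delta/4$. Each cell holds at most one point of $Q_j$, so $|Q_j|\le W^{O(d)}$, with a bound that does not depend on $j$. Each stage thus takes $W^{O(d)}$ time. Computing the frames of each step in parallel gives the stated number of batches.

It remains to show that $Q=Q_J$ is an $\eta$-test set. Fix $u$ and let $\mu=\sup\varphi_u$. For $\beta\in\Omega$ take $q$ from \eqref{eq:net}. Since $F_u$ is convex and $0\le F_u\le\mu F$, Observation~\ref{obs:local} gives
\[
|\varphi_u(q)-\varphi_u(\beta)|
=\left|\frac{F_u(q)-F_u(\beta)}{F(\beta)}-\varphi_u(q)\frac{F(q)-F(\beta)}{F(\beta)}\right|
\le3\zeta\mu\le\frac{\eta\mu}2 .
\]
For $\beta\notin\Omega$ it now suffices to find $\beta'\in\Omega$, independent of $u$, such that $\varphi_u(\beta)$ and $\varphi_u(\beta')$ are within a factor $1+3n/T=1+\eta/2$ of each other.

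If $r=\norm{\cdot}_2^2$, then by \eqref{eq:loss} every $f_i(\beta)$ is between $1$ and $1+2n/T$ times $\lambda r(\beta)/n$. So $\varphi_u(\beta)$ is within that factor of $\sum_iu_i/n$, and we take $\beta'=0$. If $r$ is a norm, then $\bar f_i(\beta)=\max(0,a_i\cdot\beta)+\lambda r(\beta)/n$ is positively homogeneous. By \eqref{eq:loss}, $\bar f_i\le f_i\le(1+n/T)\bar f_i$ at all points of 2-norm at least $T$. Since $(1+n/T)^2\le1+3n/T$, we take $\beta'=T\beta/\norm{\beta}_2$.
\end{proof}

Small total sensitivity is known to imply a small coreset~\cite{FL}. Lemma~\ref{lem:testset} yields a converse.

\begin{corollary}
\label{cor:sens}
Every instance satisfies $S\le(2d\log n\cdot\OPT_{1/2})^{O(d)}$.
\end{corollary}
\begin{proof}
Let $Q$ be the $\frac12$-test set from Lemma~\ref{lem:testset}. Applying \eqref{eq:test} to the $i$th unit vector gives $\sup f_i/F\le2\sum_{q\in Q}f_i(q)/F(q)$. Summing over $i$ gives $S\le2|Q|$.
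\end{proof}

\subsection{Streaming and Distributed Models}

We need the parallel packing and covering algorithm of Young~\cite{Young}. We include its analysis in order to verify that it runs in scans. From here to the end of Section~\ref{sec:ub} we assume that $\eta$ is below a small absolute constant, and we allow an error of $O(\eta)$ in place of $\eta$. Rescaling $\eta$ then gives Theorem~\ref{thm:ub}.

\begin{lemma}[\cite{Young}]
\label{lem:young}
Let $A$ and $C$ be positive matrices with $n$ columns and $m\ge3$ rows in total, whose $i$th columns can be computed from point $i$. Suppose some $x^*\ge0$ has $Ax^*\le\mathbf 1\le Cx^*$. Then $\poly(\log(mn),1/\eta)$ scans produce $m\cdot\poly(\log(mn),1/\eta)$ numbers from which each point $i$ can compute a weight $u_i\ge0$, such that $Au\le(1+O(\eta))\mathbf 1$ and $Cu\ge\mathbf 1$.
\end{lemma}
\begin{proof}
Let $D=\eta^{-1}\ln m$, and start from $x_i=1/(n\max_jA_{ji})$. Row $j$ of $C$ is \emph{active} while $(Cx)_j<D$. Define
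\[
\Phi=\sum_je^{(Ax)_j},\quad \Phi_i=\sum_jA_{ji}e^{(Ax)_j},\quad
\Psi=\sum_{j\text{ active}}e^{-(Cx)_j},\quad \Psi_i=\sum_{j\text{ active}}C_{ji}e^{-(Cx)_j}.
\]
A phase begins by recording $z=\Phi/\Psi$. Each step of the phase multiplies by $1+\eta/(2D)$ every $x_i$ with $\Phi_i\le(1+\eta)z\Psi_i$. The phase ends when there is no such $i$. As soon as no row is active we output $u=x/D$. The ratios $\Phi/\Psi$ and $\Phi_i/\Psi_i$ never decrease.

Suppose $Ax\le2D\mathbf 1$ before a step, and let $\delta_i$ be the increase in $x_i$. Each row value of $A$, and each active row value of $C$, grows by at most $\eta$. So $\ln\Phi$ rises by at most $(1+\eta)\sum_i\Phi_i\delta_i/\Phi\le(1+\eta)^2\sum_i\Psi_i\delta_i/\Psi$, while $\ln\Psi$ falls by at least $(1-\eta)\sum_i\Psi_i\delta_i/\Psi$. Thus $\ln\Phi+\chi\ln\Psi$ does not increase, where $\chi=(1+\eta)^2/(1-\eta)$. Deactivating rows only lowers it, and initially it is at most $1+(1+\chi)\ln m$. After the step, and before rows are deactivated, $\ln\Psi\ge-D-\eta$. Therefore
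\[
\max_j(Ax)_j\le\ln\Phi\le1+(1+\chi)\ln m+\chi(D+\eta)=(1+O(\eta))D\le2D .
\]
By induction this holds throughout, so the output is as claimed.

A variable that is raised in the last step of a phase is raised in all of its steps, and no variable grows by more than a factor $2Dn$ in total. So a phase has $O(D\eta^{-1}\log(Dn))$ steps. When a phase ends with a row still active,
\[
\Phi\ge\sum_ix_i^*\Phi_i>(1+\eta)z\sum_ix_i^*\Psi_i\ge(1+\eta)z\Psi .
\]
Since $1/m\le z\le me^{3D}$, there are $O(D/\eta)$ phases.

We store $Ax$, $Cx$ and $z$ for every step so far. From this history and its own columns, a point can recompute its current $x_i$. So one scan carries out a step and returns the new row values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(a)]
One scan evaluates $F$ exactly on a batch of hypotheses, so Lemma~\ref{lem:testset} gives an $\eta$-test set $Q$. One more scan gives the values of $F$ on $Q$. Put $b_i(q)=f_i(q)/F(q)$ and $\sigma_i=\max_{q\in Q}b_i(q)$. For a guess $s'$, consider the system
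\begin{align}
\label{eq:lp}
u\ge0,\qquad 1-\eps\le\sum_iu_ib_i(q)\le1+\eps\quad(q\in Q),\qquad\sum_iu_i\sigma_i\le2s' .
\end{align}
Every $\eps$-coreset $u^*$ has $u_i^*\sigma_i\le1+\eps$ for each $i$, because all summands are nonnegative. So the smallest one satisfies \eqref{eq:lp} whenever $s'\ge s$.

After scaling its rows, \eqref{eq:lp} has the form in Lemma~\ref{lem:young}, with $m=2|Q|+1$. Run that algorithm for every power of two $s'\le2n$, abandoning any run that exceeds the bounds on steps and phases. Keep the smallest $s'$ whose output satisfies the guarantee of the lemma. This gives weights $u$ with $\sum_iu_i\sigma_i=O(s)$ and $|\varphi_u-1|\le\eps+O(\eta)$ on $Q$.

In a final scan, select each point independently with probability $p_i=\min(1,\Lambda u_i\sigma_i)$ and give it weight $u_i/p_i$, where $\Lambda=\Theta(\eta^{-2}\log(2|Q|))$. A point with $p_i<1$ contributes at most $1/\Lambda$ to the ratio at any $q\in Q$. By the Chernoff bound and a union bound, with probability at least $9/10$ the ratio changes by at most $\eta$ on all of $Q$. By Markov's inequality, with probability at least $9/10$ we select $O(s\Lambda)=O(sd\eta^{-2}\log W)$ points. Observation~\ref{obs:test} shows that they form an $(\eps+O(\eta))$-coreset. The resource bounds follow from $|Q|\le W^{O(d)}$ and $s\le n$.
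\end{proof}

\subsection{Relational Model}

\begin{theorem}[\cite{AIMPS}]
\label{thm:count}
Given an acyclic join, one linear inequality in its attributes, and $\delta>0$, the number of rows of the join that satisfy the inequality can be deterministically approximated within a factor $1+\delta$ in time $\poly(N,1/\delta)$.
\end{theorem}

We may take these estimates to be underestimates. They also let us sample from any nonempty set $H$ of rows defined by one linear inequality, by the usual self-reduction~\cite{JVV}. Go through the tables in order, and fix a row of each with probability proportional to the estimated number of members of $H$ that extend the choices so far. With $\delta=1/(2N)$ this gives a distribution $\pi_H$ on $H$ with $\pi_H(i)\ge1/(2|H|)$. For any given row $i$ we can compute $\pi_H(i)$ exactly in time $\poly(N)$.

\begin{proof}[Proof of Theorem~\ref{thm:ub}(b)]
Let $z_{-1}=0$ and $z_k=(5/4)^k/(20n)$ for $k\ge0$. For $k\ge0$, the set $H_{q,k}=\{i:\ell(a_i\cdot q)\ge z_k\}$ is defined by one linear inequality. If $\norm{q}_2\le(nd/\eta)^{O(1)}$, only the first $O(\log(nd/\eta))$ of these sets can be nonempty. Rounding each loss down to one of the values $z_k$ turns $F(q)$ into
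\[
F'(q)=\lambda r(q)+\sum_{k\ge0}(z_k-z_{k-1})|H_{q,k}| .
\]
We have $F'\le F\le\frac54F'+\frac1{20}\le\frac54F'+\frac15F$, so $F\le\frac{25}{16}F'$. Estimate the counts within a factor $5/4$ and double the result. Since $\frac{25}{16}\cdot\frac54<2$, this is the oracle required by Lemma~\ref{lem:testset}. Let $Q$ be the resulting $\eta$-test set.

Let $\mathcal H$ consist of the whole join and the nonempty sets $H_{q,k}$ with $q\in Q$. Let $\pi$ be the average of $\pi_H$ over $H\in\mathcal H$. Fix $i$ and $q\in Q$. If $z_k\le\ell(a_i\cdot q)<z_{k+1}$ with $k\ge0$, then $F(q)\ge z_k|H_{q,k}|$, so $\ell(a_i\cdot q)/F(q)\le5/(4|H_{q,k}|)$. If $\ell(a_i\cdot q)<z_0$, then $\ell(a_i\cdot q)/F(q)\le1/n$. The share of the regularizer adds at most $1/n$. In all cases
\[
f_i(q)/F(q)\le7|\mathcal H|\,\pi(i).
\]
Draw $m=O(|\mathcal H|\eta^{-2}\log(2|Q|))=W^{O(d)}$ rows independently from $\pi$, and give each draw $i$ the weight $1/(m\pi(i))$. The ratio at $q$ is then an average of $m$ independent variables with mean 1 and range $[0,7|\mathcal H|]$. The Chernoff bound, a union bound over $Q$, and Observation~\ref{obs:test} finish the proof.
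\end{proof}

\section{The Lower Bound Instance}
\label{sec:instance}

For the rest of the paper fix $\eps\in(0,1)$ and an integer $\Delta\ge1$, and put
\[
c=\lceil2/\eps\rceil,\qquad g=9\Delta^2c .
\]
The instance has a few heavy points, called the shield, and many light points, called probes, which lie at most slightly outside the convex hull of the shield. Probes matter only if a single hyperplane separates many of them from the shield.

Take $K\ge2$ variables, each with $B\ge2$ values, and let $\alpha=1/(2B^2)$ and $\rho=\alpha/K^2$. View $\Re^{2K}$ as a sum of $K$ orthogonal planes. The \emph{letter} $v_{j,a}$, for $j\in[K]$ and $a\in[B]$, is the point $(t,1-t^2)$ in plane $j$, where $t=a/B$.

We are given a family of \emph{conflicts}, which are nonempty sets of at most $K$ letters. The family always includes the \emph{basic} conflicts, namely all pairs of distinct letters of one variable. A set of letters is \emph{consistent} if it contains no conflict. An \emph{assignment} is a consistent set with one letter for every variable. The \emph{shield} $V$ consists of the origin, all letters, and the point
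\[
\frac1{|\Sigma|-\alpha}\sum_{v\in\Sigma}v\qquad\text{for each conflict }\Sigma .
\]
If there are only basic conflicts then $|V|\le KB^2$. Let $h(w)=\max_{v\in V}w\cdot v\ge0$.

A \emph{term} $\sigma$ is a nonempty set of letters of distinct variables. Its \emph{probe} is $x_\sigma=\frac{1+\rho}{|\sigma|}\sum_{v\in\sigma}v$, so that $w\cdot x_\sigma\le(1+\rho)h(w)$ for all $w$. We say that $w$ \emph{exposes} $\sigma$ if $w\cdot x_\sigma>h(w)$.

\begin{observation}
\label{obs:expose}
\leavevmode
\begin{enumerate}
\item For every $w$, the union of the terms exposed by $w$ is consistent.
\item For every assignment $Z$ there is a vector $w_Z$ with $h(w_Z)=1$ and $\norm{w_Z}_\infty\le1$ such that $w_Z\cdot x_\sigma=1+\rho$ if $\sigma\subseteq Z$, and $w_Z\cdot x_\sigma\le1$ otherwise.
\end{enumerate}
\end{observation}
\begin{proof}
Write $h=h(w)$. If $w$ exposes $\sigma$, then $\sum_{v\in\sigma}(h-w\cdot v)<K\rho h$. The summands are nonnegative, so every letter of $\sigma$ has $w\cdot v>(1-K\rho)h$. If all letters of a conflict $\Sigma$ had this property, then $\sum_{v\in\Sigma}w\cdot v>(|\Sigma|-\alpha)h$, contrary to the definition of $h$. This proves 1.

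For 2, if the letter of $Z$ in plane $j$ has parameter $t$, let $w_Z$ equal $(2t,1)/(1+t^2)$ in that plane. Its inner product with the letter of parameter $t'$ in that plane is $1-(t-t')^2/(1+t^2)$. This is 1 for letters of $Z$, and at most $1-\alpha$ for all other letters. Every conflict has a letter outside $Z$, so $h(w_Z)=1$. If $\sigma\not\subseteq Z$, then $w_Z\cdot x_\sigma\le(1+\rho)(1-\alpha/K)\le1$.
\end{proof}

Let $P$ be a multiset of terms and \emph{blanks}. The probe of a blank is the origin, so a blank is never exposed. For a set $Z$ of letters, $\val(Z)$ is the number of terms of $P$ contained in $Z$, counted with multiplicity. Let $\theta$ be an integer with $1\le\theta\le|P|$.

The instance has dimension $d=2K+1$; we append a zero coordinate if $d=2K+2$ is wanted. All labels are $-1$, and we use the objective \eqref{eq:objective} without rescaling. For an integer $L$ the points are:
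\begin{itemize}
\item $Lc|P|/\rho$ copies of $(v,1)$ for each $v\in V$;
\item $Lc\theta$ copies of the \emph{anchor} $(0,-1)$;
\item $L/\rho$ copies of $(x,1)$ for the probe $x$ of each member of $P$.
\end{itemize}
Let $n_0$ be the number of these points when $L=1$, let $T=2\rho^{-1}\ln n_0$, and let
\begin{align}
\label{eq:nstar}
n_*=72\,d\,T^2n_0=O\!\left(K^7B^6\,|V|\,|P|\,\log^2(KB|V||P|)\right).
\end{align}
We may choose any $n$ with $n^{1-\kappa}\ge n_*$. We then set $L=\lfloor n/n_0\rfloor$ and make up the remaining points with copies of the shield point $(0,1)$. Note that $R\le3$ and $L\ge n/(2n_0)\ge36dT^2\lambda$. For an assignment $Z$ define the hypothesis $\beta_Z=(Tw_Z,\,-T-\ln n_0)$.

\begin{lemma}
\label{lem:instance}
\leavevmode
\begin{enumerate}
\item Let $P'\subseteq P$ be such that no consistent set contains more than $\theta$ terms of $P'$. Then deleting the points that come from $P'$ leaves an $\eps$-coreset. So $\OPT_\eps$ is at most $|V|+1$ plus the number of distinct members of $P\setminus P'$.
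\item Every assignment $Z$ satisfies $\frac12\val(Z)\le F(\beta_Z)/(LT)\le\val(Z)+3c\theta$.
\item If an assignment $Z$ has $\val(Z)\ge g\theta$, then every $\Delta$-approximation contains a point $(x_\sigma,1)$ with $\sigma\in P$ and $\sigma\subseteq Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $\beta=(w,b)$ and $h=h(w)$. The probe of an unexposed member has loss at most $\ell(h+b)$. Since $\ell$ is 1-Lipschitz, the probe of an exposed term has loss at most $\ell(h+b)+\rho h$. By Observation~\ref{obs:expose}, at most $\theta$ members of $P'$ are exposed. So the deleted points contribute at most
\[
\frac{L|P|}{\rho}\left(\ell(h+b)+\frac{\lambda r(R\beta)}n\right)+L\theta h .
\]
The first summand is at most $F(\beta)/c$, by comparison with the copies of a shield point that attains $h$. By \eqref{eq:loss}, $h\le\ell(h+b)+\ell(-b)$. These are the losses of that shield point and of the anchor, each of which has at least $Lc\theta$ copies. So the second summand is also at most $F(\beta)/c$, and $2/c\le\eps$. Merging identical points gives the bound on $\OPT_\eps$.

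For 2, $\norm{\beta_Z}_\infty\le2T$ gives $\lambda r(R\beta_Z)\le36dT^2\lambda\le L$. The anchor has loss $\ell(T+\ln n_0)\le2T$. The probe of a term in $Z$ has loss $\ell(\ln n_0)\in[T\rho/2,T\rho]$, so its $L/\rho$ copies have total loss between $LT/2$ and $LT$. Every other point has loss at most $\ell(-\ln n_0)\le1/n_0$, for a total of at most $2L$. The claim follows since $3L\le c\theta LT$.

For 3, let $\beta_0=(0,-T-\ln n_0)$. The same estimates give $F(\beta_0)\le3c\theta LT$. Suppose $u$ is a $\Delta$-approximation with no such point. The anchor has the same loss at $\beta_0$ and at $\beta_Z$, and $\sum_iu_i\le\Delta n$. Hence
\[
F_u(\beta_Z)\le F_u(\beta_0)+\Delta n\left(\frac1{n_0}+\frac Ln\right)\le3\Delta c\theta LT+3\Delta L\le4\Delta c\theta LT .
\]
But part 2 gives $F_u(\beta_Z)\ge g\theta LT/(2\Delta)=\frac92\Delta c\theta LT$, a contradiction.
\end{proof}

\section{Restricted Access Lower Bounds}
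\label{sec:lbaccess}

In this section algorithms may be randomized, and need to succeed with probability $2/3$ only on instances that satisfy the promise $\OPT_\eps\le s$.

\subsection{Streaming and Distributed Models}

\begin{theorem}
\label{thm:stream}
Fix $d\ge5$, and let $s$ and $n$ be sufficiently large. Consider the task of computing, on $n$-point instances in $\Re^d$ with $\OPT_\eps\le s$, any summary that determines $F$ everywhere within a factor $\Delta$. Any $p$-pass algorithm for this task that uses $m$ bits of memory, including its output, satisfies
\[
pm=\Omega\!\left(\min\{s^{(d-2)/4},\ n^{1-\kappa-18/d}\}\right).
\]
The same bound holds for the total communication among $g$ or more machines, one of which must produce the summary. The hidden constant depends on $d$, $\eps$ and $\Delta$.
\end{theorem}
\begin{proof}
We reduce from $g$-party set disjointness. Each player holds a subset of a universe of size $t$. Either the sets are pairwise disjoint, or they all share one element and are otherwise pairwise disjoint. Distinguishing these cases takes $\Omega(t/g^2)$ bits of randomized communication, with any number of rounds~\cite{BJKS}.

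Let $K=\lfloor(d-1)/2\rfloor$, and let $B$ be the largest integer with $KB^2+2\le s$ and $B^{K+9}\le n^{1-\kappa}$. Use only the basic conflicts, and set $\theta=1$. The universe is the set of all $t=B^K$ assignments. For each assignment $Z$, each player contributes to $P$ the term $Z$ if $Z$ is in the player's set, and a blank otherwise. The first player also supplies the shield and the anchor. Since $|P|=gB^K$ regardless of the input, the players can create their points without communicating. By \eqref{eq:nstar}, $n_*\le B^{K+9}\le n^{1-\kappa}$ once $B$ is large.

Let $P'$ consist of all members of $P$ other than the copies of the common element, if there is one. A consistent set contains at most one term of $P'$. So $\OPT_\eps\le|V|+2\le s$ in both cases, by Lemma~\ref{lem:instance}.

By the same lemma, in the disjoint case the summary estimates every $F(\beta_Z)$ as at most $4\Delta cLT$. If $Z$ is a common element, it estimates $F(\beta_Z)$ as at least $\frac92\Delta cLT$. So the summary decides disjointness, and $\Omega(B^K)$ bits must be communicated. A streaming algorithm gives a protocol with $O(gpm)$ bits, and each player can simulate a group of machines. Finally, $K/2\ge(d-2)/4$ and $(1-\kappa)K/(K+9)\ge1-\kappa-18/d$.
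\end{proof}

If the players' sets partition the universe, the copies of the probe of each $Z$ account for at least a $1/(8c)$ fraction of $F(\beta_Z)$. Then $S=\Omega(B^K)$ while $\OPT_\eps=O(B^2)$. So the exponent $O(d)$ in Corollary~\ref{cor:sens} is necessary. These instances also separate Theorem~\ref{thm:ub} from bounds based on sensitivity. With $n^{1-\kappa}=\Theta(B^{K+9})$ they have total sensitivity $n^{1-\kappa-O(1/d)}$, whereas our algorithm returns $n^{O(1/d)}$ points.

\subsection{Relational Model}

Unique $k$-SAT is $k$-SAT under the promise that there is at most one satisfying assignment. Write $\nu$ for the number of variables. We use the randomized forms of ETH and SETH, through two consequences proved in~\cite{CIKP}. Under ETH there is a $\delta>0$ such that Unique 3-SAT cannot be solved in time $O(2^{\delta\nu})$. Under SETH, for every $\delta>0$ there is a $k$ such that Unique $k$-SAT cannot be solved in time $O(2^{(1-\delta)\nu})$.

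\begin{theorem}
\label{thm:relational}
Consider the task of listing the rows of a $\Delta$-approximation of an acyclic join with $\OPT_\eps\le s$.
\begin{enumerate}
\item[(a)] Under ETH there is a $c'>0$ such that, for every sufficiently large $d$, this cannot be done in time $O((Ns\log n)^{c'd})$.
\item[(b)] Under SETH, for every $\gamma\in(0,1-\kappa)$ there is a $d$ such that this cannot be done in time $O(n^{1-\kappa-\gamma})$, even when $N,s\le n^\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix constants $K\ge k\ge3$ and take an instance of Unique $k$-SAT. By adding variables that are forced by unit clauses, assume that $K$ divides $\nu$. Split the Boolean variables into $K$ equal blocks, and treat each block as one variable with $B=2^{\nu/K}$ values. Each clause meets at most $k$ blocks. Every choice of letters for these blocks that falsifies the clause is declared a conflict. Then $|V|=O(B^k)$, and assignments in the sense of Section~\ref{sec:instance} are exactly the solutions of the formula.

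Let $P$ contain $g$ copies of each of the $B^K$ terms with $K$ letters, and set $\theta=1$. Let $n$ be a power of $B$ with $B^{K+k+7}\le n^{1-\kappa}\le B^{K+k+8}$. By \eqref{eq:nstar} this choice is allowed when $\nu$ is large. Apply part 1 of Lemma~\ref{lem:instance} with $P'$ equal to all inconsistent terms. It gives $\OPT_\eps\le s$ for $s=|V|+2$. By part 3, if the formula has a solution $Z$, then every $\Delta$-approximation lists $(x_Z,1)$. Since $Z$ can be read off from $x_Z$, checking the listed rows decides the formula.

We now write the instance as a join. Every table has a key attribute \emph{type}. There is one type for each point of $V$, one for the anchor, and a single type for all the probes. For each plane $j$ there is a table on the type and the two coordinates of that plane. It has the $B$ rows $\frac{1+\rho}Kv_{j,a}$ for the probe type, and one row for every other type. One further table gives the remaining coordinates and the label of each type. The join of these tables contains each shield point, the anchor, and each probe once.

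It remains to replicate the rows of each type $z$ the required number $m_z\le n$ of times. Whether a string of $\lceil\log(n+1)\rceil$ bits encodes a number below $m_z$ is decided by a deterministic layered automaton with two live states per layer. For each layer add a table on the key attributes (type, previous state, bit, next state) that lists the transitions, keeping only those that lie on accepting paths. These tables join along a path and produce exactly $m_z$ rows of type $z$. They share only the type with the earlier tables, so the whole join is acyclic. We have $N=O(B^k\log n)$, and so $N,s\le B^{k+1}$ for large $\nu$. The construction takes time $B^{O(k)}$.

For (a), take $k=3$ and $K=\lfloor(d-1)/2\rfloor$. Then $Ns\log n\le B^9$ and $d\le3K$. So Unique 3-SAT is solved in time $(2^{27c'\nu}+2^{O(\nu/K)})\poly(\nu)$, which contradicts ETH for small $c'$ and large $d$.

For (b), choose $k$ such that Unique $k$-SAT cannot be solved in time $O(2^{(1-\gamma/4)\nu})$. For a sufficiently large constant $K$ we have $B^{k+1}\le n^\gamma$, and both the construction time and $n^{1-\kappa-\gamma}\le B^{(K+k+8)(1-\gamma)}$ are at most $2^{(1-\gamma/2)\nu}$. This contradicts the choice of $k$.
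\end{proof}

These instances have total sensitivity at most $s+1$. Indeed, the copies of any one point contribute at most 1 to $S$, and the probes that are never exposed contribute at most $1/c$ together. So sampling by sensitivity would give a coreset of size $\tilde O(n^\gamma)$~\cite{FL}, yet under SETH such a sample cannot be drawn much faster than the full uniform sample. The authors of~\cite{CIMPS} doubted that a particular nonuniform sampling scheme could be implemented relationally. Theorem~\ref{thm:relational} does not address that scheme, but it justifies the same doubt for the true sensitivities.

\section{Running Time Lower Bound}
\label{sec:lbtime}

Finally we show that, even with unrestricted access to the data, the exponent in the running time of Theorem~\ref{thm:ub}(a) is nearly optimal.

\begin{theorem}
\label{thm:time}
For every $\gamma\in(0,(1-\kappa)/2)$ it is NP-hard to distinguish instances in which every $\Delta$-approximation has size at least $n^{1-\kappa-\gamma}$ from instances with $\OPT_\eps\le n^\gamma$, even when $d\le n^\gamma$. Under ETH, they cannot be distinguished in time $f(d)\,n^{d^{1-\gamma}}$ for any computable function $f$.
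\end{theorem}
\begin{proof}
Consider a constraint satisfaction problem with $K_0$ variables, alphabet size $B$, and $M$ constraints on two variables each. By the PCP theorem~\cite{ALMSS}, for some constant $\delta_0>0$ it is NP-hard to distinguish satisfiable instances from those in which at most $(1-\delta_0)M$ constraints can be satisfied. Guruswami, Lin, Ren, Sun and Wu~\cite{GLRSW} show that under ETH, for some constant $\delta_0>0$ and with $M=O(K_0)$, this gap problem requires time $f(K_0)B^{K_0^{1-o(1)}}$ for every computable $f$. We may assume that $M\ge g$ and that every constraint accepts some pair of values.

Choose a constant $j$ with $(1-\delta_0)^j\le1/g$. Take $j$ disjoint copies of the problem, together with a constant number $K_1$ of \emph{address} variables, so that $K=jK_0+K_1$. Add values that no constraint accepts until $B\ge K+M$ and $B$ exceeds a sufficiently large constant. Use only the basic conflicts. The multiset $P$ has one term for each way of choosing letters for all address variables and, in each of the $j$ copies, a constraint and a pair of letters that it accepts. Let $\theta=\lfloor M^j/g\rfloor$.

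We have $|V|\le B^3$ and $|P|\le B^{K_1+3j}$. By \eqref{eq:nstar} we may take $n$ to be a power of $B$ with
\[
B^{K_1+3j+17}\le n^{1-\kappa}\le B^{K_1+3j+18}.
\]

Suppose at most $(1-\delta_0)M$ constraints can be satisfied. A consistent set specifies at most one address, so it contains at most $(1-\delta_0)^jM^j$ terms, and hence at most $\theta$. Part 1 of Lemma~\ref{lem:instance} with $P'=P$ gives $\OPT_\eps\le B^3+1$.

Suppose instead that all constraints can be satisfied. Then each address extends to an assignment $Z$ with $\val(Z)=M^j\ge g\theta$. By part 3 of Lemma~\ref{lem:instance}, every $\Delta$-approximation contains a probe with that address. Probes with different addresses are distinct, so it has at least $B^{K_1}$ points.

For a sufficiently large constant $K_1$ we have $B^{K_1}\ge n^{1-\kappa-\gamma}$ and $\max(d,B^3+1)\le n^\gamma$. Both claims follow, since $n=B^{O(1)}$ and $d=O(K_0)$, with constants that depend only on $\kappa$, $\gamma$, $\eps$ and $\Delta$.
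\end{proof}

\end{document}
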